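# A Short Proof of Strong Convergence for a Split Variational Inclusion and Split Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao and Zhao proved that a viscosity algorithm converges strongly to a common solution of a split variational inclusion problem and a split fixed point problem for averaged mappings in real Hilbert spaces. Their theorem assumes that a common solution exists and that the step sizes are smaller than $1/\|A\|^2$, where $A$ is the linear operator linking the two spaces. We give a short, self-contained proof of the whole theorem. It examines only the steps at which the error fails to shrink by a prescribed factor, and at those steps one inequality forces the error to zero. No preliminary bound on the iterates, asymptotic regularity or lemma on real recurrences is needed. The viscosity parameters, taken in $(0,1)$, need only tend to zero and have a divergent sum.

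## Keywords

Split Variational Inclusion, Split Fixed Point Problem, Viscosity Approximation, Averaged Mapping, Strong Convergence

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$. The spectral radius of $A^*A$ is $L=\|A\|^2$, and $1/L$ means $\infty$ if $A=0$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $\alpha\in(0,1)$. It is *averaged* if it equals $(1-\theta)I+\theta V$ with $\theta\in(0,1)$ and $V$ nonexpansive.

Given $S:H_1\to H_1$ and $U:H_2\to H_2$, the split fixed point problem of Censor and Segal [1] asks for a point of

$$F=\{p\in H_1: Sp=p,\ UAp=Ap\}.$$

Given maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, the split variational inclusion problem [2] [3] asks for a point of

$$\Gamma=\{p\in H_1: 0\in B_1p,\ 0\in B_2Ap\}.$$

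Byrne *et al.* [3] approached the second problem by iterating

$$J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big),\qquad\text{where } J_\lambda^{B}=(I+\lambda B)^{-1}.$$

Kazmi and Rizvi [4] combined this mapping with the viscosity method of Moudafi [5] and Xu [6]. Wang, Zhao and Zhao [7, Theorem 3.1] added a split fixed point step and obtained strong convergence to a point of $\Gamma\cap F$. Their proof bounds the iterates, establishes $x_{n+1}-x_n\to0$, shows one by one that several residuals vanish, and applies a recurrence lemma from [6] twice.

General theory offers a shorter route. The operator driving the algorithm is strongly quasi-nonexpansive and satisfies the demiclosedness principle (see [8] [9]), and viscosity theorems for such operators are available [10] [11] [12]. The work then lies in the proofs of those theorems. The proofs known to us first bound the iterates by induction and then proceed in one of two ways. Some run a weak limit argument twice, once in each of the two cases of Maingé's method [13]. Others pass the outcome of that argument to a separate lemma on real recurrences, such as Xu's or that of Saejung and Yotkaew [14]. For a constant contraction, [15, Theorem 2.3] is a concise proof of the second kind. The recent treatment in $\mathbb R^n$ by Barros *et al.* [16, Section 3.1] also uses a separate recurrence lemma.

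The proof below has no preliminary induction and no recurrence lemma, and it runs the weak limit argument once. Let $a_n$ be the squared error and $\alpha_n$ the viscosity parameter. For a suitable constant $c>0$, we single out the indices with

$$a_{n+1}>(1-c\alpha_n)a_n .$$

At these indices the single inequality (3.4) gives boundedness, vanishing residuals and convergence. At all other indices the error contracts by definition.

The closest earlier idea is Maingé's [13], who compares an index with the last one at which $a_{n+1}>a_n$. Our change is to replace his factor $1$ by $1-c\alpha_n$, which reduces one of his two cases to a product tending to zero and also supplies the bound on the iterates. Keeping a residual divided by $\alpha_n$ in the main estimate is likewise a known device, which we recall from work on split problems such as [17] [18].

## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use Banach's contraction principle, the fact that bounded sequences in a Hilbert space have weakly convergent subsequences, and the following two textbook facts [19].

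- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,\,p-P_Cx\rangle\le0$ for all $x$ and all $p\in C$.
- If $B$ is maximal monotone and $\lambda>0$, then $J=(I+\lambda B)^{-1}$ is single-valued and everywhere defined, both $J$ and $2J-I$ are nonexpansive, and $Jp=p$ exactly when $0\in Bp$.

(The minus sign in the definition of the resolvent in [7] is a misprint, as formula (3.25) there shows.)

Let $N$ be nonexpansive and $R=I-N$. Expanding $\|(a-b)-(Ra-Rb)\|^2\le\|a-b\|^2$ gives

$$\|Ra-Rb\|^2\le2\langle Ra-Rb,\,a-b\rangle. \tag{2.1}$$

Our only lemma collects known properties of products of Landweber-type operators (compare [8] [9]), including a form of Browder's demiclosedness principle. All three parts follow directly from (2.1).

**Lemma 2.1.** For $i=1,\dots,m$, let $A_i$ be a bounded linear operator from $H_1$ to a real Hilbert space $K_i$, let $N_i:K_i\to K_i$ be nonexpansive, and let $t_i>0$ satisfy $t_i\|A_i\|^2<1$. Put

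$$R_i=I-N_i,\qquad T_i=I-t_iA_i^*R_iA_i,\qquad T=T_m\cdots T_1,$$

$$\Omega=\{p\in H_1: R_iA_ip=0\text{ for all }i\},$$

and let $z\in\Omega$. Then:

(i) $\Omega$ is closed and convex;

(ii) $\|T_ix-z\|\le\|x-z\|$ for all $i$ and all $x\in H_1$;

(iii) if $\|w_k-z\|^2-\|Tw_k-z\|^2\to0$ and $Tw_k\rightharpoonup p$, then $p\in\Omega$.

**Proof.** (i) We have $R_iA_ip=0$ if and only if $\|R_ia\|^2\le2\langle R_ia,\,a-A_ip\rangle$ for every $a\in K_i$. One direction is (2.1), and for the other take $a=A_ip$. Each of these inequalities defines a closed convex set of points $p$.

(ii) With $r=R_iA_ix$, inequality (2.1) gives

$$
\begin{aligned}
\|T_ix-z\|^2&=\|x-z\|^2-2t_i\langle r,\,A_ix-A_iz\rangle+t_i^2\|A_i^*r\|^2\\
&\le\|x-z\|^2-t_i\big(1-t_i\|A_i\|^2\big)\|r\|^2 .
\end{aligned}\tag{2.2}
$$

(iii) Put $w_k^0=w_k$, $w_k^i=T_iw_k^{i-1}$ and $r_k^i=R_iA_iw_k^{i-1}$. Summing (2.2) over $i$, with $x=w_k^{i-1}$, shows that $r_k^i\to0$ for each $i$. Hence $w_k^i-w_k^{i-1}=-t_iA_i^*r_k^i\to0$. Since $w_k^m\rightharpoonup p$, it follows that $w_k^i\rightharpoonup p$ for $0\le i\le m$. By (2.1),

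$$\|r_k^i-R_iA_ip\|^2\le2\big\langle r_k^i-R_iA_ip,\ A_i(w_k^{i-1}-p)\big\rangle\to0,$$

because the first entry of the inner product converges strongly and the second converges weakly to $0$. Thus $R_iA_ip=\lim_k r_k^i=0$. ∎

## 3. Main Results

The following statement contains Theorem 3.1 of [7], which assumes in addition that $U$ is averaged and that $\sum|\alpha_n-\alpha_{n-1}|<\infty$.

**Theorem 3.1.** Let $H_1,H_2,A,L$ be as in Section 1. Suppose that $B_1:H_1\to2^{H_1}$ and $B_2:H_2\to2^{H_2}$ are maximal monotone, $S:H_1\to H_1$ is averaged, $U:H_2\to H_2$ is nonexpansive, $f:H_1\to H_1$ is an $\alpha$-contraction, and $\Gamma\cap F\ne\varnothing$. Let $\lambda>0$ and $\gamma,\tau\in(0,1/L)$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Starting from any $x_0\in H_1$, define

$$
\begin{cases}
u_n=J_\lambda^{B_1}\big(x_n+\gamma A^*(J_\lambda^{B_2}-I)Ax_n\big),\\
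y_n=S\big(u_n-\tau A^*(I-U)Au_n\big),\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n .
\end{cases}\tag{3.1}
$$

Then $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ converge strongly to the unique point $z$ with $z=P_{\Gamma\cap F}f(z)$.

**Proof.**

**Step 1. The basic estimate.** Write $S=(1-\theta)I+\theta V$ with $\theta\in(0,1)$ and $V$ nonexpansive. We apply Lemma 2.1 to the following four factors.

| $i$ | $A_i$ | $N_i$ | $t_i$ | $T_i$ |
|---|---|---|---|---|
| 1 | $A$ | $J_\lambda^{B_2}$ | $\gamma$ | $I+\gamma A^*(J_\lambda^{B_2}-I)A$ |
| 2 | $I$ | $2J_\lambda^{B_1}-I$ | $1/2$ | $J_\lambda^{B_1}$ |
| 3 | $A$ | $U$ | $\tau$ | $I-\tau A^*(I-U)A$ |
| 4 | $I$ | $V$ | $\theta$ | $S$ |

Here $\Omega=\Gamma\cap F$, $u_n=T_2T_1x_n$ and $y_n=Tx_n$. By Lemma 2.1(i), $P_\Omega f$ is a well-defined contraction, so it has a unique fixed point $z$. The vector $v=f(z)-z$ satisfies $\langle v,p-z\rangle\le0$ for all $p\in\Omega$. By Lemma 2.1(ii),

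$$\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|. \tag{3.2}$$

Set

$$a_n=\|x_n-z\|^2,\qquad d_n=a_n-\|y_n-z\|^2\ge0,\qquad c=\tfrac12(1-\alpha^2).$$

By (3.2), it suffices to prove that $a_n\to0$. Take squared norms in the identity

$$(x_{n+1}-z)-\alpha_nv=\alpha_n\big(f(x_n)-f(z)\big)+(1-\alpha_n)(y_n-z).$$

Dropping $\alpha_n^2\|v\|^2$ on the left and using the convexity of $\|\cdot\|^2$ on the right, we get

$$
\begin{aligned}
a_{n+1}-2\alpha_n\langle v,x_{n+1}-z\rangle&\le\alpha_n\alpha^2a_n+(1-\alpha_n)(a_n-d_n)\\
&=(1-2c\alpha_n)a_n-(1-\alpha_n)d_n .
\end{aligned}\tag{3.3}
$$

**Step 2. Slow indices.** Call $n$ *slow* if $a_{n+1}>(1-c\alpha_n)a_n$. If no index $n\ge n_0$ is slow, then

$$a_{n+1}\le a_{n_0}\prod_{k=n_0}^n(1-c\alpha_k)\to0,$$

because $\sum\alpha_k=\infty$. We may therefore assume that there are infinitely many slow indices. For each of them,

$$(1-2c\alpha_n)a_n\le(1-c\alpha_n)^2a_n\le(1-c\alpha_n)a_{n+1}.$$

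Inserting this in (3.3) and dividing by $\alpha_n$ yields

$$c\,\|x_{n+1}-z\|^2+\frac{1-\alpha_n}{\alpha_n}\,d_n\le2\langle v,\,x_{n+1}-z\rangle\qquad(n\text{ slow}). \tag{3.4}$$

**Step 3. Convergence along the slow indices.** In this step $n$ runs through slow indices only. By (3.4) and the Cauchy–Schwarz inequality, $\|x_{n+1}-z\|\le2\|v\|/c$. The right side of (3.4) is therefore bounded, and $\alpha_n\to0$ forces $d_n\to0$. Slowness also gives $a_n\le2a_{n+1}$. So $x_n$, $f(x_n)$ and $y_n$ are bounded, and

$$x_{n+1}-y_n=\alpha_n\big(f(x_n)-y_n\big)\to0 .$$

Choose a subsequence along which $\langle v,x_{n+1}-z\rangle$ tends to its upper limit and $y_n$ converges weakly, say to $p$. Along it $x_{n+1}\rightharpoonup p$ as well. Since $d_n\to0$, Lemma 2.1(iii) gives $p\in\Omega$, so the upper limit equals $\langle v,p-z\rangle\le0$. By (3.4), $a_{n+1}\to0$ along the slow indices.

**Step 4. The whole sequence.** For any large $n$, let $\ell(n)$ be the last slow index not exceeding $n$, so that $\ell(n)\to\infty$. We have $a_{k+1}\le a_k$ whenever $k$ is not slow. Hence

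$$a_{n+1}\le a_{\ell(n)+1}\to0 .$$

This proves the theorem. ∎

**Remark 3.1.** The contribution of this note is the argument in Steps 2–4. The weakening of the hypotheses of [7] takes no extra work, but we do not claim it as new, since it can also be deduced from the general results in [8] [9] [11] [12].

**Remark 3.2.** The same proof allows larger steps. Choosing $N_1=2J_\lambda^{B_2}-I$ and $t_1=\gamma/2$ covers $\gamma\in(0,2/L)$. If $U=(1-\kappa)I+\kappa W$ with $\kappa\in(0,1)$ and $W$ nonexpansive, choosing $N_3=W$ and $t_3=\kappa\tau$ covers $\tau\in(0,1/(\kappa L))$.

We close with two examples, which the proof does not use. In both, $H_1=H_2=\mathbb R$, $A=U=I$, $B_1=B_2=0$ and $x_0=1$, so that $y_n=Sx_n$.

**Example 3.1.** Both alternatives in Step 2 occur. Let $S=0$, which is averaged, so that $z=0$, and let $\alpha_n=(n+2)^{-1/2}$. If $f\equiv0$, then $x_n=0$ for $n\ge1$ and no index is slow. If $f\equiv1$, then $a_n=1/(n+1)$ and $a_{n+1}=(1-\alpha_n^2)a_n$. Every large index is then slow, although the error is strictly decreasing.

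**Example 3.2.** In Theorem 3.1, the mapping $S$ cannot be merely nonexpansive. This is a known phenomenon for Halpern's iteration (see Suzuki [20]). Let $S=-I$ and $f\equiv1$, so that $\Gamma\cap F=\{0\}$. Take $\alpha_n=1/(n+2)$ for odd $n$ and $\alpha_n=2^{-n-3}$ for even $n$. The numbers $e_n=1-(-1)^nx_n$ satisfy

$$e_0=0,\qquad e_{n+1}=(1-\alpha_n)e_n+\big(1+(-1)^n\big)\alpha_n .$$

Hence $0\le e_n\le2\sum_{k\text{ even}}\alpha_k=1/3$, and $|x_n|\ge2/3$ for every $n$.
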